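# Learning the Influence Graph of a Markov Process under Arbitrary Hidden Resets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence graphs of social, neural and financial systems are usually learned from pairs of consecutive states. A process that resets to its past hides which state produced which. Senthil and Chatterjee showed how to recover the graph when the resets have one fixed depth and occupy a vanishing fraction of the steps. We let every step restart from any earlier state, on an arbitrary hidden schedule that is independent of the noise. For their social network model on $n$ nodes of bounded degree, order $\log n$ different restart states are necessary even if the schedule is known. Given $O(\log n)$ samples with this many restart states, our algorithm recovers the graph and the entire schedule in polynomial time, although the number of schedules is superpolynomial. The same sample bound holds for all bounded-degree noisy Boolean dynamics with at least order $\log\log n$ edges, in time $n^{O(\log\log n)}$, and that many edges are necessary. No mixing assumption is used.**

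***Index Terms*—Non-Markov learning, graph learning, resets, unknown correspondence.**

## I. Introduction

In social networks, neuroscience and financial risk analysis, one observes many interacting variables and asks which of them drive which. For a Markov process, each state is a response to the preceding one, and this gives a regression problem at every node. When an old discussion or an old shock resurfaces, the system responds to some earlier state, and the record does not say which.

Senthil and Chatterjee [1] captured this in the past influence model (PIM), in which the whole network returns $d$ steps into its past with probability $1-p$. Their algorithm treats resets as errors in the data. Its guarantee needs $O(T^\alpha)$ expected resets in $T$ steps, with $\alpha<1$, together with a spectral condition. They leave open both constant reset probabilities and more general models.

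We ask whether any model of the resets is needed. Let each sample be generated from an arbitrary earlier one, its *parent*. The samples then form a hidden tree. Every step may be a reset, and no lag need occur often, so there may be no uncorrupted time series to start from.

We show that hiding this tree costs only a constant factor in sample complexity. The reason is a feature of the model in [1]: all $n$ nodes reset together, so all carry evidence about the same parent. The main difficulty is computational. The graph is needed to find the parents, and the parents are needed to find the graph. Even for $T=\Theta(\log n)$ there are $T!=n^{\Theta(\log\log n)}$ trees.

Our algorithm uses the resets themselves. Two continuations of one state differ by independent symmetric perturbations, so comparing their children is a randomized experiment on the network. A few such experiments cannot identify an edge, but they suffice to test whether one sample is the parent of another. A tree with few such experiments is essentially a few interleaved paths. Balancing these two facts reduces the search to $e^{O(T)}$ possibilities.

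Logarithmic sample bounds are known for i.i.d. graphical models [2] and for Markov dynamics [3]–[5]. Learning without mixing is studied in [6], [7]. In these dynamical settings the predecessor of each state is known. The two-lag rule of [1] is a mixture transition model in the sense of Raftery [8], and resets to a uniformly chosen past time appear in [9]. Azarmehr et al. [10] study arbitrary rewinding, but their chain is known and their observer chooses the rewinds.

The closest statistical problem is shuffled regression. Zhang, Slawski and Li [11] showed that logarithmically many diverse responses allow a shared permutation to be recovered at constant signal-to-noise ratio. Our condition on the number of edges is an analogue of theirs. Their results, and the efficient estimator of [12], use independent design rows and more samples than predictors. Here there are exponentially more predictors than samples, and each response can itself become a predictor. Unordered time series are treated by expectation maximization in [13], and by matching to a correlated reference series in [14].

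Several of our tools are borrowed. Random sign probes of a matrix go back to Hutchinson [15] and Spall [16]. Guessing a small seed and extending it is familiar from graph matching [17]. Our selection step is a tournament in the spirit of [18]. The hardness proof uses the partite form of planted clique [19] and color coding [20].

Section II gives the model and Section III the learning problem. Section IV presents the algorithm and its guarantees, and Section V gives converse results. All proofs are in the Appendix.

## II. The Social Network Model

### A. Modeling

Let $G=(V,E)$ be a directed graph on $n$ nodes, with loops allowed. A *history* is a map $\tau$ on $\{1,\dots,T\}$ with $\tau(t)\in\{0,\dots,t-1\}$. The initial state $Y(0)\in[0,1]^n$ is arbitrary.

In the dynamics of [1], [5], driven by $\tau$, node $v$ has the internal parameter

$$X_v(t)=(1-\alpha_v)\big[(1-\beta)Z_v(t)+\beta l_v\big]+\alpha_v\sum_u a_{uv}Y_u(\tau(t)).\tag{1}$$

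Here $\alpha_v,\beta\in(0,1)$ and $l_v\in[0,1]$. The weights are positive on edges and zero elsewhere, and $\sum_u a_{uv}=1$. The fluctuations $Z_v(t)\in[0,1]$ are independent, identically distributed in $t$, and have mean $\bar z_v\in(0,1)$.

The node draws $M_v(t)=1+\min\{\mathrm{Poisson}(\mu_v(X_v(t))),\bar M\}$ Bernoulli variables with mean $X_v(t)$. The observation $Y_v(t)$ is the fraction of ones among them.

### B. Some Mathematical Structures

We work in a larger class. Given the past, the coordinates $Y_v(t)\in[0,1]$ are independent, with laws $Q_v(\cdot\mid Y(\tau(t)))$ and means $f_v(Y(\tau(t)))$. Write

$$\xi(t)=Y(t)-f(Y(\tau(t))).$$

A function on $[0,1]^n$ is *multi-affine* if it is affine in each coordinate. It is determined by its values at the corners $\{0,1\}^n$, and its supremum norm is attained at a corner. The *influence* of coordinate $u$ is the largest change between two corners that differ only in $u$. Let $\mathcal N(g)$ be the set of coordinates with positive influence on $g$.

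**Assumption 1.** There are constants $\Delta\ge1$ and $\kappa,\eta\in(0,1)$ such that:

1. Each $f_v$ is multi-affine, and $(u,v)\in E$ exactly when $u\in\mathcal N(f_v)$.
2. All in-degrees and out-degrees are at most $\Delta$.
3. Each $u\in\mathcal N(f_v)$ has influence at least $\kappa$ on $f_v$.
4. $Q_v(\{0\}\mid y)\ge\eta$ and $Q_v(\{1\}\mid y)\ge\eta$ for all $v,y$.

Every function of binary states has a multi-affine extension. The class therefore includes kinetic Ising models, noisy parities and general noisy Boolean networks.

In model (1), each $f_v$ is affine and nonconstant:

$$f_v(y)=b_v+\alpha_v\sum_u a_{uv}y_u,\qquad b_v=(1-\alpha_v)[(1-\beta)\bar z_v+\beta l_v].$$

We may take $\kappa=\min_{(u,v)\in E}\alpha_va_{uv}$. By Jensen's inequality, we may take $\eta=\min_v\min\{b_v,1-\alpha_v-b_v\}^{\bar M+1}$. Nothing is required of the rates $\mu_v$.

### C. Teleporting Anywhere in the Past

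View $\tau$ as a tree on $\{0,\dots,T\}$ rooted at $0$. The words *parent*, *child* and *sibling* always refer to times. The relevant measure of sample size is the number of distinct nonzero parents,

$$m=\big|\{\tau(1),\dots,\tau(T)\}\setminus\{0\}\big|.$$

Many reset rules give $m$ of order $T$.

- In [1], $\tau(t)\in\{t-1,t-1-d\}$. Each time has at most two children, so $m\ge T/2-1$ for every $p$ and $d$.
- If the $\tau(t)$ are independent and uniform over the past, time $s$ is childless with probability $s/T$. Thus $m$ concentrates around $T/2$.
- If a constant fraction of the steps have $\tau(t)=t-1$, then $m=\Omega(T)$ wherever the other steps go.

We regard $\tau$ and $Y(0)$ as fixed. Random choices independent of the transition noise are covered by conditioning.

## III. The Learning Problem

The learner sees $Y(0),\dots,Y(T)$ and knows $\Delta,\kappa,\eta$. It must output both $G$ and $\tau$, with failure probability at most $\gamma\in(0,1/2]$. It is told nothing about the rate, times or destinations of the resets.

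Throughout, $n,T\ge2$ and logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $\Delta,\kappa,\eta$.

## IV. Algorithm to Recover the Influence Graph

Set

$$\theta=\eta^{2\Delta},\quad \delta=\frac{\theta\kappa^2}{16},\quad \rho=\frac\delta8,\quad \lambda=\frac{\theta\rho^2}{25},\quad \epsilon=\sqrt{\frac{\theta\lambda}{6}}.$$

For a sufficiently large constant $C_1=C_1(\Delta,\kappa,\eta)$, set

$$k=\lceil C_1\log(n/\gamma)\rceil,\qquad \ell=\lceil C_1\log(T/\gamma)\rceil,$$

$$j_0=\lceil C_1\log(1/\gamma)\rceil,\qquad J=j_0+\lceil C_1\log T\rceil.$$

A *pairing* is a set of $k$ pairs $(s,t)$, with $1\le s<t\le T$ and distinct first entries. It is *true* if $\tau(t)=s$ for each pair. The *first pairing* of a larger set of pairs takes its $k$ smallest nonzero first entries, each with its smallest partner. We identify a history with its set of parent–child pairs.

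The algorithm builds a list of pairings that contains a true one, and then selects from the list. We describe selection first.

### A. Selecting from a List

Let $\mathcal H$ be the set of multi-affine functions $g:[0,1]^n\to[0,1]$ with $|\mathcal N(g)|\le\Delta$, corner values in $\epsilon\mathbb Z$, and all nonzero influences at least $\kappa/2$. Then $|\mathcal H|\le n^C$. For $g\in\mathcal H$, comparing influences gives

$$\|g-f_v\|_\infty<\kappa/4\quad\Longrightarrow\quad\mathcal N(g)=\mathcal N(f_v).\tag{2}$$

For a pairing $\pi$, define $\mathrm{Fit}(\pi)=(g_v)_{v\in V}$ by

$$g_v\in\arg\min_{g\in\mathcal H}\sum_{(s,t)\in\pi}\big(Y_v(t)-g(Y(s))\big)^2.$$

For $g\in\mathcal H^n$, define the history $\sigma=\mathrm{Decode}(g)$ by

$$\sigma(t)\in\arg\min_{s<t}\|Y(t)-g(Y(s))\|_2^2.$$

A *rectangle* $(U,I)$ consists of $\ell$ nodes and $k$ positive times. The loss on it is

$$L_{U,I}(g,\sigma)=\sum_{v\in U}\sum_{t\in I}\big(Y_v(t)-g_v(Y(\sigma(t)))\big)^2.$$

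**Algorithm 1: Select$(\mathcal L)$**

1. For each $\pi\in\mathcal L$, compute $g=\mathrm{Fit}(\pi)$. If the graph of $g$ has out-degrees at most $\Delta$, form the candidate $(g,\mathrm{Decode}(g))$.
2. Reject a candidate if, on some rectangle, its loss exceeds that of another candidate from Step 1 by more than $3\lambda k\ell$.
3. Take any survivor $(g,\sigma)$. Output $\sigma$ and the graph obtained by applying Fit to the first pairing of $\sigma$.

For two candidates and a given $I$, the worst $U$ is found by sorting. Select therefore takes $|\mathcal L|^2\binom Tk(nT)^C$ arithmetic operations.

### B. Resets as Experiments

For the rest of the algorithm, let $f(y)=b+Ay$. A *fork* consists of two distinct siblings $s_i,s_i'$ and respective children $t_i,t_i'$. Its perturbation and response are

$$F_i=Y(s_i)-Y(s_i'),\qquad R_i=Y(t_i)-Y(t_i').$$

Given forks $1,\dots,j$, put $r=\lceil\eta^2j\rceil$. For each node $u$, scan $i=j,j-1,\dots,1$ and *retain* the first $r$ indices with $|F_{i,u}|=1$, or all of them if there are fewer. Let $S_{i,u}=F_{i,u}$ if $i$ is retained for $u$, and $S_{i,u}=0$ otherwise. Define

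$$\hat A_j=\frac1r\sum_{i=1}^jR_iS_i^{\mathsf T}.\tag{3}$$

This matrix has rank at most $j$ and is a poor estimate of $A$. It does, however, estimate individual bilinear forms well. That is enough, because

$$D(s,t):=\|Y(t)-f(Y(s))\|_2^2-\|\xi(t)\|_2^2=\varphi_t^*+\psi_s^*-2Y(t)^{\mathsf T}AY(s),\tag{4}$$

where

$$\varphi_t^*=\|Y(t)\|_2^2-2b^{\mathsf T}Y(t)-\|\xi(t)\|_2^2,\qquad \psi_s^*=\|f(Y(s))\|_2^2.$$

We have $D(s,t)=0$ when $s=\tau(t)$, and we will show that $D(s,t)\ge\delta n$ otherwise. Each unknown offset depends on a single time and lies in $[-3n,n]$. Guessing all offsets to sufficient accuracy costs only $O(T)$ bits.

Given guesses $\varphi,\psi$, *test $j$* accepts $(s,t)$ if

$$\varphi_t+\psi_s-2Y(t)^{\mathsf T}\hat A_jY(s)<\delta n/2.\tag{5}$$

### C. Building the List

Our bound for test $j$ applies only to samples that do not descend from its forks. We therefore recover the tree from the bottom, two paths at a time. Each pair of paths supplies another fork, which improves the test used for the next pair. The remaining mistakes are guessed, and their total description length is $O(T)$.

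A *guess* consists of:

- an integer $0\le h\le J$ and a set $\mathcal K\subseteq\{0,\dots,T\}$;
- offsets $\varphi_t,\psi_t\in(\delta n/8)\mathbb Z\cap[-4n,4n]$;
- disjoint sets $P_j,P_j'\subseteq\mathcal K$ for $1\le j\le\min(h,j_0)$;
- for each $j_0<j\le h$ and each of two paths $P_j,P_j'$, a starting time and a *correction set* of at most $T/j^2$ positive times.

Sets of times are read in increasing order. Fork $j$ consists of the first two elements of $P_j$ and of $P_j'$. Write $\mathcal K_j=\mathcal K\setminus\bigcup_{i<j}(P_i\cup P_i')$.

**Algorithm 2: ForkRecover**

Run Steps 1–3 for every guess, skipping a guess if some step is undefined.

1. For $j=j_0+1,\dots,h$, grow each of $P_j,P_j'$ from its starting time. Scan the later times $t\in\mathcal K_j$ in increasing order. Apply test $j-1$ to $(s,t)$, where $s$ is the current end of the path. Reverse the answer if $t$ is in the correction set. Append $t$ if the resulting answer is acceptance.
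2. Let $\Pi$ contain the consecutive pairs of all the paths. If $h<J$, add the consecutive pairs of $\mathcal K_{h+1}$. If $h=J$, add all pairs $s<t$ in $\mathcal K_{J+1}$ accepted by test $J$.
3. Add the first pairing of $\Pi$ to $\mathcal L$.

Return Select$(\mathcal L)$.

### D. Guarantees

**Theorem 1.** *Suppose Assumption 1 holds and every $f_v$ is affine and nonconstant, as in model (1). For every history with*

$$m\ge C\log(nT/\gamma),\qquad n\ge C\log(T/\gamma),$$

*ForkRecover outputs $G$ and $\tau$ with probability at least $1-\gamma$. It uses at most $n^C(\log(4/\gamma))^{CT}$ arithmetic operations. For fixed $\gamma$ and $T=O(\log n)$, this is polynomial in $n$.*

Thus every reset rule with $m=\Omega(T)$ permits polynomial-time recovery from $O(\log n)$ samples. For a longer record, one can run the algorithm on such a prefix and apply Decode to the rest, by Lemmas 2 and 3.

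**Theorem 2.** *Suppose only Assumption 1 holds. For every history with*

$$m\ge C\log(n/\gamma),\qquad |E|\ge C\log(T/\gamma),$$

*Select, applied to the list of all pairings, outputs $G$ and $\tau$ with probability at least $1-\gamma$. It uses at most $(n/\gamma)^{C\log T}$ operations.*

*If more than $k$ steps share some unknown lag $t-\tau(t)$, then $n^Ce^{CT}$ operations suffice.*

The last statement applies to the two-lag rule for every $p\in[0,1]$ and every $d$. It also applies to nonlinear dynamics with a constant fraction of ordinary steps and arbitrary resets elsewhere.

## V. Limits of Recovery

**Theorem 3.** *The following hold already for affine dynamics with $\Delta=1$, $\kappa=1/2$ and $\eta=1/4$.*

*(a) Fix any history with $m<\log_2n$. No estimator, even one that knows $\tau$, recovers $G$ with probability greater than $1/2$ on every instance with $n$ edges.*

*(b) Let $T$ be even and $1\le q\le\log_2\log n-4$. No estimator recovers $G$ with probability greater than $1/2$ on every instance with $q$ edges and $m\ge T/4$.*

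*(c) Assume that no randomized polynomial-time algorithm detects, with constant advantage, a random clique of size $\lceil N^{1/3}\rceil$ planted in an Erdős–Rényi graph $\mathrm{ER}(N,1/2)$. Then, for every constant $C'$, no polynomial-time algorithm recovers $G$ with probability at least $1/2$ on every instance with $T=n$ and $m,|E|\ge C'\log n$.*

Part (a) shows that the condition on $m$ in Theorem 2 has the right order for each individual history. Part (b) shows that the condition on $|E|$ has the right order when $T$ is polylogarithmic in $n$. A graph can have too few edges to be learned, because it carries too little evidence about the resets. Part (c) shows that, under its hypothesis, Theorem 2 cannot be made polynomial in its full generality.

Independence of the schedule from the noise cannot simply be dropped. Suppose $Y_1(0)=0$ and each step restarts from the latest state with $Y_1=0$. Then $m=\Omega(T)$ with high probability. Yet node 1 has the same value in every parent, so its outgoing edges cannot be identified even when $\tau$ is revealed.

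## VI. Conclusion

When a whole network resets together, its influence graph can be learned without a model of the resets. The sample requirement is, up to constants, that of a learner who is told the schedule. For the social network model it is attained in polynomial time.

The exponent of that polynomial depends on the model constants and is large, so we do not claim a practical algorithm. For nonlinear dynamics with no frequent lag, our time bound at $T=O(\log n)$ is $n^{O(\log\log n)}$, and we do not know whether it can be made polynomial. Resets to states from before the start of the record also remain open.

## Appendix

Lemmas 1–5 show that Select succeeds on any list containing a prescribed true pairing. This gives Theorem 2. Lemmas 6 and 7 show how to put such a pairing on a short list, which gives Theorem 1.

We use three standard bounds.

- **Hoeffding–Azuma [21].** A sum of $M$ martingale differences, each conditionally confined to an interval of length 1, exceeds $x$ in absolute value with probability at most $2e^{-2x^2/M}$.
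- **Bounded differences [21].** A function of independent variables, on which variable $i$ has effect at most $d_i$, falls $x$ below its mean with probability at most $\exp(-2x^2/\sum_i d_i^2)$.
- **Products [22, Sec. 2.7].** If $B,B'$ are centered sub-Gaussian variables with variance proxies at most $C$, not necessarily independent, then $\mathbb E e^{z(BB'-\mathbb E BB')}\le e^{C'z^2}$ for $|z|\le c'$. Here $c',C'$ depend only on $C$.

Let $V_g$ be the set of nodes with nonconstant $g_v$, and let $n_f=|V_f|\ge|E|/\Delta$. The hypotheses of either upper bound imply

$$m\ge k,\qquad n_f\ge8\ell/\delta,$$

which we assume in Parts A and B. The constants in the tail bounds below do not depend on $C_1$.

### A. Correctness of Select

A *requirement* prescribes values in $\{0,1\}$ for some entries $Y_u(s)$ with $s\ge1$.

**Lemma 1.** *Fix $M$ requirements. Suppose each involves at most $2\Delta$ entries, and each entry occurs in at most $2\Delta$ requirements. At least $\theta M/2$ of them are met, except with probability $\exp(-\theta^2M/(8\Delta^2))$.*

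*Proof.* Take independent marks $\omega_{u,s}\in\{0,1,*\}$ with probabilities $\eta,\eta,1-2\eta$. By Assumption 1, we can generate the process by setting $Y_u(s)=\omega_{u,s}$ when the mark is not $*$, and sampling from the remaining part of $Q_u$ otherwise.

The number of requirements met by the marks alone has mean at least $\theta M$. The effect $d_i$ of a mark is at most the number of requirements involving it. Hence $\sum d_i^2\le2\Delta\sum d_i\le4\Delta^2M$. Apply the bounded differences inequality. ∎

**Lemma 2.** *Fix a true pairing $\pi$. With probability at least $1-\gamma/8$, the function $g=\mathrm{Fit}(\pi)$ satisfies $\|g_v-f_v\|_\infty^2\le\lambda$ for every $v$. In particular, its graph is $G$.*

*Proof.* Fix $v$ and $g'\in\mathcal H$. Put $e=g'-f_v$ and $d(g')=\sum_{(s,t)\in\pi}e(Y(s))^2$. The loss of $g'$ minus that of $f_v$ is

$$d(g')-2\sum_{(s,t)\in\pi}\xi_v(t)e(Y(s)).$$

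By Hoeffding–Azuma, the second term has absolute value at most $\epsilon^2k$, except with probability $2e^{-ck}$.

At each of the $k$ parents, require the coordinates in $\mathcal N(g')\cup\mathcal N(f_v)$ to form a corner maximizing $|e|$. Lemma 1 gives $d(g')\ge\theta k\|e\|_\infty^2/2$, except with probability $e^{-ck}$. For large $C_1$, both bounds hold for all $n|\mathcal H|$ choices with the stated probability.

Rounding down the corner values of $f_v$ gives a member of $\mathcal H$ within $\epsilon$ of $f_v$, since $\epsilon\le\kappa/2$. The minimizer therefore has $d(g_v)\le3\epsilon^2k$. Thus $\|g_v-f_v\|_\infty^2\le6\epsilon^2/\theta=\lambda$. Finally, $\sqrt\lambda\le\rho<\kappa/4$, so (2) applies. ∎

For general $f$, define $D(s,t)$ by the first expression in (4).

**Lemma 3.** *With probability at least $1-\gamma/8$,*

$$D(s,t)\ge\delta n_f\quad\text{for all }s<t\text{ with }s\ne\tau(t).\tag{6}$$

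*On this event, $\mathrm{Decode}(g)=\tau$ for every $g\in\mathcal H^n$ satisfying*

$$\sum_{v\in V_f\cup V_g}\|g_v-f_v\|_\infty<\delta n_f/4.\tag{7}$$

*Proof.* Fix $s,t$ and put $x=f(Y(\tau(t)))-f(Y(s))$. We make one requirement for each $v\in V_f$. At the earlier of $s$ and $\tau(t)$, require zeros on $\mathcal N(f_v)$, unless that time is 0. In either case the value of $f_v$ there becomes a fixed number. At the later time, require a corner where $f_v$ differs from that number by at least $\kappa/2$.

Lemma 1 gives $\|x\|_2^2\ge\theta\kappa^2n_f/8=2\delta n_f$, except with probability $e^{-cn_f}$. Now

$$D(s,t)=\|x\|_2^2+2\langle\xi(t),x\rangle.$$

The vector $x$ is determined before time $t$ and is supported on $V_f$. The last term therefore has absolute value at most $\delta n_f$, except with probability $2e^{-cn_f}$. A union bound over $s,t$ proves (6).

Nodes outside $V_f\cup V_g$ contribute nothing to the difference between the losses of two proposed parents. Replacing $f$ by $g$ thus changes that difference by at most four times the left side of (7). It remains positive. ∎

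Call $(g,\sigma)$ *admissible* if $g\in\mathcal H^n$ has out-degrees at most $\Delta$ and $\sigma$ is a history. Write

$$e_v(t)=g_v(Y(\sigma(t)))-f_v(Y(\tau(t))),\qquad \mathrm{Err}_{U,I}=\sum_{v\in U}\sum_{t\in I}e_v(t)^2.$$

**Lemma 4.** *With probability at least $1-\gamma/8$, every admissible $(g,\sigma)$ has both of the following properties.*

*(a) On every rectangle, $|L_{U,I}(g,\sigma)-L_{U,I}(f,\tau)-\mathrm{Err}_{U,I}|\le\lambda k\ell$.*

*(b) If $\mathrm{Err}_{U,I}\le6\lambda k\ell$ on every rectangle, then fewer than $\ell$ nodes have $\|g_v-f_v\|_\infty>\rho$.*

*Proof.* On a rectangle, only the restriction $(U,I,(g_v)_{v\in U},\sigma|_I)$ matters. The number of restrictions is at most

$$(n|\mathcal H|)^\ell T^{2k}\le\exp(Ck\ell/C_1).$$

For large $C_1$, it is therefore enough to bound each failure probability for a fixed restriction by $2e^{-ck\ell}$.

The expression inside the absolute value in (a) is $-2\sum\xi_v(t)e_v(t)$. Hoeffding–Azuma gives the required bound.

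For (b), fix a true pairing $\{(s_i,t_i)\}$, put $I=\{t_i\}$, and fix $U_0\subseteq V_f$ of size $\ell$. Let $r_i=\sigma(t_i)$, and call $i$ *wrong* if $r_i\ne s_i$. Consider three cases.

*Case 1: At least $k/2$ indices are wrong, and their $r_i$ take more than $k/4$ values.* Choose at least $k/8$ wrong indices with distinct nonzero $r_i$. For each such $i$ and each $v\in U_0$, make the following requirement. At time $r_i$, the coordinates in $\mathcal N(g_v)$ are zero. At time $s_i$, the coordinates in $\mathcal N(f_v)$ form a corner where $f_v$ differs from $g_v(0)$ by at least $\kappa/2$. Each requirement met contributes at least $\kappa^2/4$ to $\mathrm{Err}_{U_0,I}$.

*Case 2: At least $k/2$ indices are wrong, and their $r_i$ take at most $k/4$ values.* There are at least $k/8$ disjoint pairs $\{i,i'\}$ with $r_i=r_{i'}$. For each pair and each $v\in U_0$, require corners on $\mathcal N(f_v)$ at times $s_i,s_{i'}$ whose $f_v$-values differ by at least $\kappa$. The two predictions made by $g_v$ coincide. Each requirement met therefore contributes at least $\kappa^2/2$ to $\mathrm{Err}_{U_0,I}$.

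*Case 3: Fewer than $k/2$ indices are wrong, and $U$ consists of $\ell$ nodes with $\|g_v-f_v\|_\infty>\rho$.* For each correct $i$ and each $v\in U$, require a corner on $\mathcal N(g_v)\cup\mathcal N(f_v)$ at time $s_i$ that maximizes $|g_v-f_v|$. Each requirement met contributes at least $\rho^2$ to $\mathrm{Err}_{U,I}$.

In each case the requirements are determined by the restriction. The two out-degree bounds and the distinctness of the chosen times show that each entry occurs in at most $2\Delta$ requirements. By Lemma 1, except with probability $e^{-ck\ell}$, the error is at least $\theta\kappa^2k\ell/64$ in Cases 1 and 2, and at least $\theta\rho^2k\ell/4$ in Case 3. Both quantities exceed $6\lambda k\ell$. If the conclusion of (b) fails, one of the cases occurs, so its hypothesis fails too. ∎

**Lemma 5.** *Fix a true pairing $\pi^\circ$. There is an event of probability at least $1-\gamma/2$ on which (6) holds and Select returns $(G,\tau)$ for every list containing $\pi^\circ$.*

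*Proof.* Intersect the events of Lemmas 3 and 4 with those of Lemma 2 for $\pi^\circ$ and for the first pairing of $\tau$. These events do not involve the list, which may therefore depend on the data.

The function $g^\circ=\mathrm{Fit}(\pi^\circ)$ has graph $G$ and satisfies (7). Thus $(g^\circ,\tau)$ is a candidate, and its error on every rectangle is at most $\lambda k\ell$. For any candidate $(g,\sigma)$, Lemma 4(a) gives

$$L_{U,I}(g^\circ,\tau)\le L_{U,I}(f,\tau)+2\lambda k\ell\le L_{U,I}(g,\sigma)+3\lambda k\ell.$$

Hence $(g^\circ,\tau)$ survives.

Any survivor $(g,\sigma)$ has loss at most $L_{U,I}(f,\tau)+5\lambda k\ell$ on every rectangle, and so has error at most $6\lambda k\ell$. By Lemma 4(b), fewer than $\ell$ of its coordinates differ from those of $f$ by more than $\rho$. By (2), each remaining node belongs to $V_g$ only if it belongs to $V_f$. The left side of (7) is therefore less than $\rho n_f+\ell\le\delta n_f/4$.

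It follows that $\sigma=\mathrm{Decode}(g)=\tau$. The final fit uses the first pairing of $\tau$ and returns $G$. ∎

**Proof of Theorem 2.** The list of all pairings contains a true one and has size at most $T^{2k}$. Apply Lemma 5 and the operation count for Select.

If more than $k$ steps share a lag, at least $k$ of them have distinct nonzero parents. It then suffices to list the pairings with a common lag. There are at most $T2^T$ of these, and $\binom Tk\le2^T$. ∎

### B. A Short List Contains a True Pairing

Assume now the hypotheses of Theorem 1, so that $n_f=n$ and $m\ge k+J$.

In a rooted tree without a fork, each vertex has at most one child that is not a leaf. The non-leaf vertices therefore form a path from the root. Extend this path by one leaf and call it the *spine*. The spine of a single vertex is that vertex.

Let $\mathcal T_1$ be the whole history tree. While $j\le J$ and $\mathcal T_j$ contains a fork, choose one whose siblings $s_j,s_j'$ have maximum depth. Delete their two subtrees from $\mathcal T_j$ to obtain $\mathcal T_{j+1}$.

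By maximality, neither deleted subtree contains a fork. Let $P_j,P_j'$ be their spines, and take $t_j,t_j'$ to be the second vertices of these spines. Let $h$ be the number of rounds. Let $\mathcal K$ consist of all the $P_j,P_j'$, together with the spine of $\mathcal T_{h+1}$ if $h<J$, or all of $\mathcal T_{J+1}$ if $h=J$.

Break ties in a fixed way, so that this construction depends only on $\tau$. Note that $\mathcal K_j\subseteq\mathcal T_j$. Let $\Pi^\circ$ be the set of parent–child pairs lying within a single $P_j$, a single $P_j'$, or $\mathcal K_{h+1}$.

**Lemma 6.** *The set $\Pi^\circ$ contains at least $k$ distinct nonzero parents.*

*Proof.* The construction cuts only the edges above the $s_j$ and $s_j'$. A parent other than $\tau(s_1),\dots,\tau(s_h)$ thus stays in the same piece as its children. If the piece is kept whole, that parent occurs in $\Pi^\circ$. Otherwise it is a non-leaf of a piece without forks, so it lies on the spine with one of its children. At least $m-h\ge k$ nonzero parents remain. ∎

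**Lemma 7.** *Form $\hat A_j$ from the first $j\le h$ forks of this construction. For fixed $s,t\in\mathcal T_{j+1}$,*

$$\mathbf P\Big(\big|Y(t)^{\mathsf T}(\hat A_j-A)Y(s)\big|>\delta n/8\Big)\le Ce^{-cj}.\tag{8}$$

*Proof.* The joint law of the samples factors over the tree. We may therefore generate them in any order that puts parents before children.

Let $\mathcal G_i$ be the $\sigma$-field generated by the samples in $\mathcal T_i$. Let $\mathcal G_i^+$ be generated by $\mathcal G_{i+1}$ and the magnitudes $(|F_{i,u}|)_u$. Then

$$\mathcal G_{j+1}\subseteq\mathcal G_j^+\subseteq\mathcal G_j\subseteq\dots\subseteq\mathcal G_1^+\subseteq\mathcal G_1.$$

The vectors $x=Y(t)$ and $y=Y(s)$ are $\mathcal G_{j+1}$-measurable.

Let $\Lambda_i$ be the diagonal matrix indicating the nodes for which $i$ is retained, so that $S_i=\Lambda_iF_i$. Since the scan runs from $j$ down to 1, $\Lambda_i$ is $\mathcal G_i^+$-measurable.

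Given $\mathcal G_{i+1}$, the siblings $Y(s_i),Y(s_i')$ are independent samples from the same product law. The coordinates of $F_i$ are thus independent and symmetric. Given $\mathcal G_i^+$, its nonzero coordinates have independent uniform signs. Moreover,

$$R_i=AF_i+\zeta_i,\qquad\zeta_i=\xi(t_i)-\xi(t_i').$$

Given also both sibling states, $\zeta_i$ has independent centered coordinates, each confined to an interval of length 2.

Put $B_i=(x^{\mathsf T}R_i)(S_i^{\mathsf T}y)/n$. The preceding facts give $\mathbb E[F_iS_i^{\mathsf T}\mid\mathcal G_i^+]=\Lambda_i$ and $\mathbb E[\zeta_iS_i^{\mathsf T}\mid\mathcal G_i^+]=0$. Consequently,

$$\bar B_i:=\mathbb E[B_i\mid\mathcal G_i^+]=x^{\mathsf T}A\Lambda_iy/n.$$

We now have the decomposition

$$\frac{x^{\mathsf T}(\hat A_j-A)y}{n}=\frac1r\sum_{i=1}^j(B_i-\bar B_i)+\frac1n\,x^{\mathsf T}A\Big(\frac1r\sum_{i=1}^j\Lambda_i-\mathrm{Id}\Big)y.\tag{9}$$

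Every entry of $A$ has absolute value at most 1, and each column has at most $\Delta$ nonzero entries. Hence $\|A^{\mathsf T}x\|_\infty\le\Delta$. Given $\mathcal G_i^+$, the variables $x^{\mathsf T}R_i/\sqrt n$ and $S_i^{\mathsf T}y/\sqrt n$ are therefore centered and sub-Gaussian, with variance proxies $\Delta^2+1$ and 1. By the product bound,

$$\mathbb E\big[e^{z(B_i-\bar B_i)}\mid\mathcal G_i^+\big]\le e^{Cz^2}\qquad(|z|\le c).$$

Since $B_i$ is $\mathcal G_i$-measurable, we can iterate this bound along the filtration. Chernoff's inequality and $r\ge\eta^2j$ show that the first term in (9) exceeds $\delta/16$ in absolute value with probability at most $2e^{-cj}$.

Call $u$ *deficient* if fewer than $r$ indices are retained for it. The second term in (9) has absolute value at most $\Delta$ times the fraction of deficient nodes. For each $i$,

$$\mathbf P(|F_{i,u}|=1\mid\mathcal G_{i+1})\ge2\eta^2.$$

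By Hoeffding–Azuma, a node is deficient with probability at most $2e^{-2\eta^4j}$. By Markov's inequality, the second term exceeds $\delta/16$ in absolute value with probability at most $Ce^{-cj}$. ∎

**Proof of Theorem 1.** Consider the guess that takes $h$, $\mathcal K$, the initial paths and the starting times from the construction above. Round $\varphi^*,\psi^*$ to the nearest permitted values. We choose the correction sets below.

Call $(s,t)$ *$j$-bad* if the event in (8) occurs. If it is not $j$-bad, the left side of (5) differs from $D(s,t)$ by at most

$$\frac{\delta n}{16}+\frac{\delta n}{16}+\frac{\delta n}{4}<\frac{\delta n}{2}.$$

On the event (6), test $j$ then accepts exactly when $s=\tau(t)$.

Fix $j_0<j\le h$ and $P\in\{P_j,P_j'\}$. For each $t\in\mathcal K_j$ after the start of $P$, let $s(t)$ be the last element of $P$ before $t$. These pairs depend only on $\tau$ and lie in $\mathcal T_j$.

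We have $t\in P$ exactly when $\tau(t)=s(t)$. One direction holds because times increase along a path. For the other, a child of $s(t)$ in $\mathcal T_j$ lies in the same deleted subtree, and $\mathcal K$ meets that subtree only in $P$.

By Lemma 7, the expected number of $(j-1)$-bad pairs $(s(t),t)$ is at most $CTe^{-cj}$. By Markov's inequality, their number exceeds $T/j^2$ with probability at most $Cj^2e^{-cj}$. If $h=J$, some pair in $\mathcal T_{J+1}$ is $J$-bad with probability at most $CT^2e^{-cJ}$. For large $C_1$, these failure probabilities total at most

$$2C\sum_{j>j_0}j^2e^{-cj}+CT^2e^{-cJ}\le\gamma/2.$$

Suppose none of these failures occurs and (6) holds. Let the correction set for $P$ consist of the times $t$ at which the test built from the true forks answers incorrectly on $(s(t),t)$. It has at most $T/j^2$ elements.

By induction on $j$, and on $t$ within each scan, Step 1 reproduces every $P_j,P_j'$. Step 2 then produces $\Pi^\circ$. By Lemma 6, its first pairing $\pi^\circ$ exists. This pairing is true and depends only on $\tau$. Lemma 5, whose event includes (6), gives success with probability at least $1-\gamma$.

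It remains to count guesses. The choices of $h,\mathcal K,\varphi,\psi$ number at most $e^{CT}$. The initial paths have at most $(2j_0+1)^{T+1}$ choices. The starting times have at most $(T+1)^{2(J-j_0)}\le e^{CT}$ choices.

For $0<x\le1$ we have $\sum_{i\le xT}\binom Ti\le(e/x)^{xT}$. The correction sets therefore have at most

$$\exp\Big(2T\sum_{j\ge1}\frac{\log(ej^2)}{j^2}\Big)\le e^{CT}$$

choices. In total there are at most $(\log(4/\gamma))^{CT}$ guesses. Each takes $(nT)^C$ operations, and the operation count for Select completes the proof. ∎

### C. The Converse Results

**Proof of Theorem 3.** In all three constructions, $Y(0)=(1/2,\dots,1/2)$ and later states are binary. A node with no in-neighbor is a fair coin. A node $v$ with in-neighbor $u$ has $f_v(y)=1/4+y_u/2$.

*(a)* Let the in-neighbor of $v$ be $\phi(v)$, for a uniformly random permutation $\phi$. The likelihood depends on $\phi(v)$ only through that node's values at the $m$ nonzero parents. Since $2^m<n$, two nodes have the same values at all these times. Exchanging them in the image of $\phi$ gives a different graph with the same likelihood. No graph has posterior probability above $1/2$.

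*(b)* Put $M=T/2$. Let $\tau(t)=0$ for $t\le M$, and let the other parents be independent and uniform in $\{1,\dots,M\}$. Give nodes $1,\dots,q$ distinct in-neighbors $\mathbf u=(u_1,\dots,u_q)$, chosen uniformly from the other nodes.

The first $M$ samples consist of independent fair bits and are independent of $\mathbf u$. Let $\hat P$ be their empirical law on the coordinates $\mathbf u$. Given these samples and $\mathbf u$, the last $M$ samples are i.i.d. By data processing, each has Kullback–Leibler divergence from the uniform law at most

$$\mathrm{KL}(\hat P\,\|\,\mathrm{Unif})\le\chi^2(\hat P\,\|\,\mathrm{Unif}).$$

The right side has mean $(2^q-1)/M$. The mutual information between $\mathbf u$ and the record is therefore at most $2^q\le(\log n)/16$. Since $q\ge1$ forces $\log n\ge32$, Fano's inequality bounds the average success probability by

$$\frac{(\log n)/16+\log2}{\log(n-q)}\le\frac18.$$

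The expected number of childless times in $\{1,\dots,M\}$ is at most $M/e$. By Markov's inequality, $m\ge T/4$ with probability at least $1-2/e>1/4$. Success above $1/2$ on all such instances would contradict the last display.

*(c)* Suppose such a learner exists. Given a graph on $N$ vertices, put $q=\lceil\max(C',5)\log N\rceil$ and $L=\lfloor N^{2/3}\rfloor$. Draw disjoint $L$-sets of vertices $U_1,\dots,U_q,I_1,\dots,I_q$ uniformly at random.

Build a record with $n=T=q(L+1)$, which is at most $N$ for large $N$. Its nodes are $\bigcup_aU_a$ and $q$ new targets $v_1,\dots,v_q$. Identify its first $qL$ positive times with $\bigcup_iI_i$. Draw independent fair bits $B_{ai}$ and fill in the record as follows.

- For $u\in U_a$ and $s\in I_i$, set $Y_u(s)=B_{ai}$ if $u,s$ are adjacent, and $Y_u(s)=1-B_{ai}$ otherwise.
- Set $Y_{v_a}(qL+i)$ to $B_{ai}$, flipped independently with probability $1/4$.
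- Use fresh fair bits for all other entries at positive times.

Suppose a clique of size $K=\lceil N^{1/3}\rceil$ is planted. Call the draw *good* if each of the $2q$ sets contains exactly one clique vertex. This has probability

$$L^{2q}\frac{\binom{N-2qL}{K-2q}}{\binom NK}\ge\Big(\frac{L(K-2q)}N\Big)^{2q}\Big(1-\frac{2qL+K}N\Big)^K=e^{-(2+o(1))q},$$

which is inverse polynomial in $N$.

Condition on a good draw, with clique vertices $u_a\in U_a$ and $s_i\in I_i$. The first $qL$ samples consist of independent fair bits, and $Y_{u_a}(s_i)=B_{ai}$. The record thus has exactly the law of our model with edges $(u_a,v_a)$, with $\tau(t)=0$ for $t\le qL$, and with $\tau(qL+i)=s_i$. Here $m=|E|=q\ge C'\log n$.

Repeat the construction independently polynomially many times, running the learner for its allotted time on each record. Accept if some output gives the targets $q$ distinct in-neighbors that form a clique in the input graph.

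In the planted case, a good draw occurs with probability $1-o(1)$. Goodness is independent of the non-clique edges, so the first good draw has the law just described. We therefore accept with probability at least $1/2-o(1)$. In $\mathrm{ER}(N,1/2)$, a $q$-clique exists with probability at most $N^q2^{-\binom q2}=o(1)$. This contradicts the hypothesis. ∎

**Example 1 (Many interleaved runs).** Let $T=w^2$. Start $w$ independent runs of length $w$ from $Y(0)$, and interleave them in any way that preserves the order within each run. Then $m=T-w$, and there are

$$\frac{T!}{(w!)^{w+1}}=\exp\big((1/2+o(1))\,T\log T\big)$$

possible histories. For fixed $\gamma$, ForkRecover guesses a constant number of the runs outright. It follows the next $O(\log T)$ runs with successively fewer corrections. Their forks then determine every other run, and the whole search has size $e^{O(T)}$.
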